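# Periodicity and parallel trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcomes in difference-in-differences (DiD) designs are often annual averages, whereas units acquire information during the year. We ask when parallel trends can hold for all selection mechanisms based on such information. Assuming that subannual outcome changes and information are jointly stationary, we derive a necessary and sufficient condition for any linear DiD design. For a comparison of two annual averages, the condition concerns a *pre-trend* within the base year, net of unit-specific seasonal effects. Suppose that subannual changes are covariance stationary and that units know their history when they select at the end of the base year. Then parallel trends holds for all mechanisms only if the untreated annual change is the same for every unit, so the martingale condition of Ghanem, Sant'Anna, and Wüthrich has no nondegenerate solution. For averages over adjacent windows, a nondegenerate solution exists if and only if the window lengths are coprime. If subannual changes are also nonpositively autocorrelated, we obtain a sharp lower bound on the predictable share of the variance of the annual change. The bound rises from about 5.3% to 6.7% with the number of subperiods, and it implies that some mechanism biases DiD by at least 0.39 standard deviations of that change.

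**Keywords:** difference-in-differences, martingale condition, pre-trends, selection mechanism, temporal aggregation

**JEL Codes:** C21, C22, C23

## 1 Introduction

This paper examines whether selection-based justifications of difference-in-differences (DiD) survive when outcomes are averaged over time. Earnings, sales, and mortality rates are typically recorded by year. The workers, firms, and governments who select into treatment see these outcomes unfold during the year.

Ghanem, Sant'Anna, and Wüthrich (2022), henceforth GSW, show that parallel trends holds for all selection mechanisms based on an information set if and only if the untreated trend is mean independent of that information. When selection is unrestricted, the trend must be the same for all units. When units know only the past ("imperfect foresight"), the requirement relaxes to a martingale condition, which leaves room for selection on time-varying shocks. GSW advise researchers to think about the periodicity of their data, and both of their applications use annual flows. Their model, however, has a single frequency. We therefore ask: *Can an annual average satisfy the martingale condition when the units observe its parts?*

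The average of a random walk cannot, because averaging creates momentum (Working, 1960). But mean reversion can cancel this momentum exactly in annual autocorrelations, so one might expect some other process to work. We show that no nondegenerate process with stationary subannual changes does.

Our first result is a necessary and sufficient condition for any linear DiD design, assuming that subannual outcome changes and information are jointly stationary. The weights of a design define a polynomial, and its roots determine a *critical date*. Parallel trends holds for all mechanisms if and only if one outcome contrast ending at that date is unpredictable. For common designs with annual data, the critical date precedes the treatment. Consider, for example, two calendar years made up of months, with no unit-specific seasonal effects. Trends are parallel for all mechanisms if and only if the January-to-February pre-trend of the base year is parallel for all mechanisms.

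Our second result concerns units that know their own past outcomes, and it requires only covariance stationary changes. If the critical date is no later than the decision date, parallel trends for all mechanisms forces the untreated trend to be the same for all units. Ruling out foresight then gains nothing over leaving selection unrestricted. Otherwise, nondegenerate solutions exist. When units decide just before treatment and the design compares averages over adjacent windows, nondegenerate solutions exist exactly when the window lengths are coprime. With annual data, both lengths are multiples of the number of subperiods per year, so this never happens.

Our third result quantifies the failure. Suppose in addition that subannual changes are nonpositively autocorrelated, as in standard permanent–transitory models. With $m\ge2$ subperiods per year, units that decide at the end of the base year can predict at least the fraction

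$$
\frac12\left(1-\sqrt{\frac{3m^2}{4m^2-1}}\right)
$$

of the variance of the coming annual change. This constant is sharp, and it yields a lower bound on the worst-case bias of DiD. A Gaussian example shows that the bias can be about half a standard deviation even though annual pre-treatment outcomes have the same distribution in both groups.

### 1.1 Related literature

First, we contribute to the literature on selection in DiD designs, which includes Ashenfelter and Card (1985), Chabé-Ferret (2015), and Marx, Tamer, and Tang (2024). The closest papers are GSW, whose general condition is our starting point, and Ghanem, Sant'Anna, and Wüthrich (2026). The latter characterize when pre-trends and post-trends are jointly parallel and show that pre-trends tests can be uninformative. We show that, under joint stationarity, time averaging makes a particular pre-trend restriction necessary. Our question parallels that of Roth and Sant'Anna (2023), with the unit of time in place of the functional form.

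Second, we build on the literature on temporal aggregation. Working (1960) computed the autocorrelation of an averaged random walk. Christiano, Eichenbaum, and Marshall (1991), Marcet (1991), and Crawley (2020) study the consequences of aggregation for time series and income models. Heaton (1993) shows that other dynamics can offset Working's effect, an idea we use in Section 5. Sun, Ben-Michael, and Feller (2024) bound the bias of synthetic control with aggregated outcomes in a factor model where shocks are independent of treatment. We allow selection on the shocks. To our knowledge, the equivalence with a pre-trend, the coprimality criterion, and the sharp lower bound are new.

Finally, discarding the unstable roots of an expectational difference equation is a standard technique in rational expectations models (Blanchard and Kahn, 1980; Whiteman, 1983). Counting the roots of a trinomial inside a circle goes back to Bohl (1908).

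### 1.2 Notation

We suppress the unit index and write $\dot V=V-E[V]$. The forward shift is $Fv_t=v_{t+1}$, and $S_n(z)=1+z+\dots+z^{n-1}$. Outcomes have finite second moments. Equalities between random variables hold almost surely.

## 2 Setup, information sets, and examples

Time consists of subperiods $t\in\mathbb Z$, and $m$ subperiods form a year. The researcher need not observe the subperiods. Units with $G=1$ are treated from $t=1$ on, and units with $G=0$ are never treated. The potential outcomes are $y_t(0)$ and $y_t(1)$. There is no anticipation, so the observed outcome is $y_t=y_t(0)$ for $t\le0$.

A *design* is a sequence of weights $c_t$ that vanishes outside $\{1-p,\dots,q\}$, where $p,q\ge1$, $c_{1-p}\ne0$, $c_q\neq0$, and $\sum_{t\ge1}c_t=1=-\sum_{t\le0}c_t$. Its estimand is

$$
\mathrm{DiD}=\sum_t c_t\big(E[y_t\mid G=1]-E[y_t\mid G=0]\big),
$$

and its target is $\mathrm{ATT}=\sum_{t\ge1}c_tE[y_t(1)-y_t(0)\mid G=1]$. Let $D=\sum_tc_t\dot y_t(0)$ be the demeaned untreated trend. The bias is

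$$
\mathrm{DiD}-\mathrm{ATT}=E[D\mid G=1]-E[D\mid G=0].
$$

**Assumption PT.** $E[D\mid G=1]=E[D\mid G=0]$.

**Example 2.1 (Two annual averages).** The weights are $-1/m$ on a base year $\{1-p,\dots,m-p\}$ and $1/m$ on a post-treatment year $\{q-m+1,\dots,q\}$, where $p,q\ge m$. We call the case $p=q=m$ the *canonical design*.

**Example 2.2 (Adjacent windows).** The weights are $-1/p$ on $\{1-p,\dots,0\}$ and $1/q$ on $\{1,\dots,q\}$. This is the two-way fixed effects estimand in a balanced panel with one adoption date. With annual data, $m$ divides $p$ and $q$.

**Example 2.3 (Reweighted pre-treatment years).** The first post-treatment year, $\{1,\dots,m\}$, is compared with a linear combination of earlier annual averages. The coefficients are fixed, sum to one, and may be negative.

Units decide at a date $s\le0$ using an information set $\omega$.

**Assumption SEL.** $G=g(\omega,\nu)$, where $\nu$ is independent of $\omega$ and the untreated outcomes jointly.

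Let $\mathcal G_\omega$ be the class of measurable mechanisms $g$ with $P(G=1)\in(0,1)$. The following lemma restates Theorem 3.1 of GSW.

**Lemma 2.1.** *Suppose that Assumption SEL holds, and let $V$ be an integrable, mean-zero function of the untreated outcomes. Then $E[V\mid G=1]=E[V\mid G=0]$ for all $g\in\mathcal G_\omega$ if and only if $E[V\mid\omega]=0$.*

*Proof.* The difference in means equals $E[G\,E[V\mid\omega]]/(P(G=1)P(G=0))$. If $E[V\mid\omega]$ is not zero, then $G=1\{E[V\mid\omega]>0\}$ is nondegenerate and makes this difference positive. ∎

Write $\Delta_t=\dot y_t(0)-\dot y_{t-1}(0)$. Our basic restriction is time homogeneity.

**Assumption TH.** The process $(\Delta_t)$ is covariance stationary.

This assumption leaves time effects and fixed effects unrestricted. It allows for unit roots, unit-specific linear trends, and stationary dynamics of any order. We consider two assumptions on information.

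**Assumption INF.** $\omega=\omega_s$, where $\omega_t=(\eta_r)_{r\le t}$ and $(\Delta_t,\eta_t)$ is strictly stationary.

**Assumption IF.** The changes $(\Delta_t)_{t\le s}$ are functions of $\omega$.

Assumption INF implies Assumption TH. It says that information arrives in the same way in every subperiod. The signals $\eta_t$ may contain fixed effects, noisy or delayed observations, and news about the future. Assumption IF says that units know their own history, as they do under imperfect foresight. It does not restrict what else they know.

## 3 Necessary and sufficient conditions for parallel trends

Section 3.1 gives a condition for arbitrary designs, and Section 3.2 evaluates it in the examples. Section 3.3 turns to units that know their own history.

### 3.1 A general necessary and sufficient condition

Let $w_j=\sum_{t\ge j}c_t$. Summation by parts gives $D=Q(F)\Delta_{2-p}$, where

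$$
Q(z)=\sum_{j=2-p}^{q}w_jz^{j+p-2}=\frac{\sum_tc_tz^{t+p-1}}{z-1}.
$$

Factor $Q=AB$, where

$$
A(z)=z^d-\phi_1z^{d-1}-\dots-\phi_d
$$

collects the $d$ roots in the open unit disc, counted with multiplicity. All roots of $B(z)=\sum_jB_jz^j$ have modulus at least one. The *critical date* of the design is

$$
\tau=2-p+d.
$$

The design removes some unit-specific seasonal patterns automatically, and it is convenient to net these out. Let $\mathcal Z$ be the set of roots of $Q$ on the unit circle. Under Assumption TH, we have the spectral representation $\Delta_t=\int z^tM(dz)$. Define

$$
x_t=\Delta_t-\sum_{\zeta\in\mathcal Z}M(\{\zeta\})\zeta^t,\qquad \xi_t=x_t-\phi_1x_{t-1}-\dots-\phi_dx_{t-d}.
$$

If the autocovariances of $\Delta_t$ tend to zero, the spectral measure has no atoms and $x_t=\Delta_t$. In general, $(x_t)$ is real and covariance stationary, and the mean ergodic theorem gives two facts.

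- **(F1)** $M(\{\zeta\})\zeta^t$ is the mean-square limit of $n^{-1}\sum_{j=0}^{n-1}\zeta^j\Delta_{t-j}$. Hence $x_t$ is a time-invariant function of $(\Delta_r)_{r\le t}$.
- **(F2)** For each $\zeta\in\mathcal Z$, $n^{-1}\sum_{t=1}^n\zeta^{-t}x_t\to0$ in mean square.

Since $Q$ vanishes on $\mathcal Z$,

$$
D=Q(F)x_{2-p}=\sum_jB_j\,\xi_{\tau+j}.\tag{1}
$$

**Theorem 3.1 (Necessary and sufficient condition).** *Suppose that Assumptions SEL and INF hold. Then Assumption PT holds for all $g\in\mathcal G_\omega$ if and only if $E[\xi_\tau\mid\omega]=0$.*

*Proof.* "$\Longrightarrow$": Let $D_n=Q(F)x_{2-p+n}$. Lemma 2.1 gives $E[D_0\mid\omega_s]=0$. By stationarity and (F1), $E[D_n\mid\omega_{s+n}]=0$. Because $\omega_{s+n}$ contains $\omega_s$, it follows that $E[D_n\mid\omega_s]=0$ for all $n\ge0$.

Let $R$ be a bounded function of $\omega_s$, and set $\gamma(t)=E[x_tR]$. This sequence is bounded and satisfies $Q(F)\gamma(t)=0$ for $t\ge2-p$. By (F2), Lemma A.1 applies and yields $0=A(F)\gamma(2-p)=E[\xi_\tau R]$. Since $R$ is arbitrary, $E[\xi_\tau\mid\omega_s]=0$.

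"$\Longleftarrow$": The same stationarity and nesting argument gives $E[\xi_{\tau+j}\mid\omega_s]=0$ for all $j\ge0$. The result follows from (1) and Lemma 2.1. ∎

The trend $D$ involves outcomes up to date $q$, but $\xi_\tau$ involves outcomes only up to date $\tau$. Each root of $B$ moves the restriction back by one subperiod. If $\tau\le0$, parallel trends for all mechanisms is therefore a restriction on what units know about their *pre-treatment* outcomes.

### 3.2 Critical dates of common designs

**Proposition 3.1 (Critical dates).**

*(i) In Example 2.1, $\xi_t=x_t$ and $\tau=2-p$.*

*(ii) In Example 2.2, $d=p-\gcd(p,q)$ and $\tau=2-\gcd(p,q)$.*

*(iii) In Example 2.3, $\tau\le2-m$.*

*Proof.* See Appendix A.2. ∎

With annual data and $m\ge2$, the critical date precedes the treatment in all three examples. For two annual averages, the implication is particularly simple.

**Corollary 3.1 (Equivalence with a pre-trend).** *Consider Example 2.1 with $m\ge2$. Suppose that Assumptions SEL and INF hold and that $x_t=\Delta_t$. The following statements are equivalent.*

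*(i) Assumption PT holds for all $g\in\mathcal G_\omega$.*

*(ii) Trends between the first two subperiods of the base year are parallel for all $g\in\mathcal G_\omega$.*

*(iii) Untreated trends between any two subperiods from the start of the base year onward are parallel for all $g\in\mathcal G_\omega$.*

*Proof.* By Theorem 3.1, Proposition 3.1, and Lemma 2.1, both (i) and (ii) are equivalent to $E[\Delta_{2-p}\mid\omega]=0$. By stationarity and nesting, this implies $E[\Delta_t\mid\omega]=0$ for all $t\ge2-p$, which gives (iii). Statement (iii) contains (ii). ∎

Corollary 3.1 has no counterpart for $m=1$. There, a random walk satisfies parallel trends for all mechanisms based on its past, although these mechanisms can generate nonzero pre-trends.

### 3.3 What if units know their own past outcomes?

Under imperfect foresight, $E[D\mid\omega]=0$ is the martingale condition in Corollary 3.3 of GSW, extended to general designs. We call an outcome process and an information set a *nondegenerate solution* if they satisfy Assumptions TH and IF, $E[D\mid\omega]=0$, and $\operatorname{Var}(D)>0$.

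**Theorem 3.2 (Imperfect foresight).** *Suppose that Assumption SEL holds.*

*(i) Let $\tau\le s$. Under Assumptions TH and IF, Assumption PT holds for all $g\in\mathcal G_\omega$ if and only if $D=0$.*

*(ii) Let $\tau=s+1$. Under Assumptions TH and IF, if Assumption PT holds for all $g\in\mathcal G_\omega$, then $(\xi_t)$ is serially uncorrelated.*

*(iii) If $\tau>s$, a nondegenerate Gaussian solution exists.*

*Proof.* Suppose that Assumption PT holds for all $g\in\mathcal G_\omega$. By Lemma 2.1, Assumption IF, and (F1), $E[Dx_{s-n}]=0$ for all $n\ge0$. Let $\gamma(t)=E[x_tx_s]$. By covariance stationarity, $E[Dx_{s-n}]=Q(F)\gamma(2-p+n)$. By (F2), Lemma A.1 applies and gives

$$
E[\xi_\tau x_{s-n}]=A(F)\gamma(2-p+n)=0\quad\text{for all }n\ge0.\tag{2}
$$

(i) If $\tau\le s$, then $\xi_\tau$ is a linear combination of the variables $x_{s-n}$, so (2) implies $E[\xi_\tau^2]=0$. By stationarity, $\xi_t=0$ for all $t$, and (1) gives $D=0$. The converse is immediate.

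(ii) If $\tau=s+1$, each $\xi_{\tau-n}$ with $n\ge1$ is such a linear combination, so (2) gives $E[\xi_\tau\xi_{\tau-n}]=0$.

(iii) Let $e_t$ be i.i.d. standard normal. Because the roots of $A$ lie in the open unit disc, the equation $\Delta_t-\sum_j\phi_j\Delta_{t-j}=e_t$ has a stationary causal solution. Let $y_s(0)$ be a normal variable independent of the shocks, and let $\omega=(y_t(0))_{t\le s}$. By (1), $D=\sum_jB_je_{\tau+j}$. This variable has positive variance and is independent of $\omega$. ∎

The condition $D=0$ in part (i) is the one GSW obtain when selection is unrestricted (their Corollary 3.2). Combining Theorem 3.2 with Proposition 3.1 gives the following.

**Corollary 3.2 (Existence of nondegenerate solutions).**

*(i) In Example 2.1, a nondegenerate solution exists if and only if $s\le1-p$, that is, if and only if units decide no later than the first subperiod of the base year.*

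*(ii) In Example 2.2 with $s=0$, a nondegenerate solution exists if and only if $p$ and $q$ are coprime. In every such solution, $\Delta_t$ is an autoregression of order $p-1$ whose coefficients are determined by $(p,q)$.*

*(iii) In Example 2.3 with $s=0$ and $m\ge2$, no nondegenerate solution exists.*

The last claim in (ii) uses that $\mathcal Z$ is empty when $p$ and $q$ are coprime (Appendix A.2). Part (ii) is informative even when information arrives only annually, in which case the subperiods are years. With one pre-treatment year, changes must be uncorrelated. With two pre-treatment years and one post-treatment year, $Q(z)=z+1/2$, so changes must follow an AR(1) process with coefficient $-1/2$. With two years on each side, no nondegenerate process works.

**Remark 3.1 (The role of time homogeneity).** Assumption TH cannot simply be dropped. If outcomes move only in the first subperiod of each year, annual averages can be a martingale.

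Seasonal variation in the size of shocks is not enough, however. Let $\Delta_t=\sum_{j\ge0}\theta_j\sigma_{t-j}e_{t-j}$, where the $e_t$ are i.i.d. with mean zero and unit variance, $\sum_j\theta_j^2<\infty$, and the constants $\sigma_t$ are positive and bounded. Let $\omega=(e_t)_{t\le s}$. Which coefficients of $D$ on the shocks vanish does not depend on $(\sigma_t)$. The conclusion of Theorem 3.2(i) therefore carries over from the case $\sigma_t\equiv1$.

**Remark 3.2 (Short memory).** Assumption IF gives units their entire history, but much less often suffices. In the canonical design, let $\Gamma(n)=\operatorname{Var}(y_n(0)-y_0(0))$. For zero-sum weights $c$ and $c'$, Assumption TH implies that the covariance of the two contrasts is $-\frac12\sum_{t,r}c_tc'_r\Gamma(|t-r|)$. Hence

$$
\operatorname{Cov}\big(D,\;y_0(0)-y_{1-m}(0)\big)=\frac1{2m}\sum_{t=1}^m\big(\Gamma(t+m-1)-\Gamma(t)\big).
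$$

If $m\ge2$ and $\Gamma$ is strictly increasing, this covariance is positive. Knowing this one within-year change then breaks parallel trends for some mechanism. A decline during the base year predicts a further decline in the annual average, which is the opposite of the rebound associated with Ashenfelter's dip.

## 4 A sharp lower bound on the predictable trend and the bias of DiD

Theorem 3.2 leaves open whether the martingale condition can hold approximately. Without further restrictions, it can. Let $y_t(0)=\rho\,y_{t-m}(0)+e_t$ be stationary with i.i.d. shocks. In the canonical design, the past then predicts only the fraction $(1-\rho)/2$ of the variance of $D$, which vanishes as $\rho\uparrow1$. This process consists of $m$ unrelated series, one for each season. The next assumption rules out such behavior.

**Assumption MR (Mean reversion).** $\operatorname{Cov}(\Delta_t,\Delta_0)\le0$ for all $t\ne0$.

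Assumption MR holds for a random walk and for any stationary process whose autocovariances are convex and nonincreasing in the lag. The latter class includes white noise and AR(1) processes with a positive coefficient. The assumption is preserved under sums of uncorrelated components.

For $2\le p\le q$, define the positive definite quadratic forms

$$
V_0(a,b)=\frac1{p^2}\sum_{i=0}^{p-1}(bi-a)^2,\qquad V_1(a,b)=\frac1{q^2}\sum_{i=1}^{q}(a+bi)^2,
$$

and let

$$
\kappa(p,q)=\min_{(a,b)\ne0}\frac{V_0(a,b)}{V_0(a,b)+V_1(a,b)}>0.
$$

Let $W$ be the linear projection of $D$ on the closed span of $(\Delta_t)_{t\le0}$.

**Theorem 4.1 (Sharp lower bound).** *Consider Example 2.2 with $2\le p\le q$ and $s=0$. Under Assumptions TH, IF, and MR,*

$$
\operatorname{Var}(E[D\mid\omega])\ \ge\ \operatorname{Var}(W)\ \ge\ \kappa(p,q)\operatorname{Var}(D).
$$

*Both inequalities are equalities for some Gaussian random walk plus white noise with $\operatorname{Var}(D)>0$, when $\omega=(\Delta_t)_{t\le0}$. In the canonical design,*

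$$
\kappa(m,m)=\frac12\left(1-\sqrt{\frac{3m^2}{4m^2-1}}\right).
$$

*Proof.* See Appendix A.3. ∎

The idea of the proof is as follows. Assumption MR makes the cumulative response to an innovation concave. Replacing this response by a suitable line lying above it lowers the predictable variance and raises the unpredictable variance. This reduces an infinite-dimensional problem to the two parameters $(a,b)$.

**Corollary 4.1 (Worst-case bias).** *Suppose that Assumption SEL and the assumptions of Theorem 4.1 hold, and that $\operatorname{Var}(D)>0$. Write $\kappa=\kappa(p,q)$.*

*(i) $\sup_{g\in\mathcal G_\omega}|\mathrm{DiD}-\mathrm{ATT}|\ge\sqrt{3\kappa}\,\operatorname{sd}(D)$.*

*(ii) If $(\Delta_t)$ is Gaussian, the mechanism $G=1\{W>0\}$ treats half of the units and has bias at least $\sqrt{8\kappa/\pi}\,\operatorname{sd}(D)$.*

*Proof.* See Appendix A.4. ∎

Table 1 reports the constants. Most of the bound is already present when units observe half-years.

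**Table 1: Lower bounds in the canonical design (rounded)**

| Subperiods per year | Predictable share $\kappa$ | $\sqrt{3\kappa}$ | $\sqrt{8\kappa/\pi}$ |
|---|---|---|---|
| 2 | 0.0528 | 0.398 | 0.367 |
| 4 | 0.0636 | 0.437 | 0.402 |
| 12 | 0.0666 | 0.447 | 0.412 |
| $m\to\infty$ | $(2-\sqrt3)/4\approx0.0670$ | 0.448 | 0.413 |

## 5 Illustration: a bias that annual pre-trends do not reveal

Consider the canonical design with $m\ge2$. Let

$$
\Delta_t=\varepsilon_t+u_t-u_{t-1},
$$

where $(\varepsilon_t)$ and $(u_t)$ are independent i.i.d. centered normal sequences with variances $\sigma^2>0$ and $\sigma^2(m^2-1)/6$. Let $Y_k$ be the average of $y_t(0)$ over year $k$, so that $D=\dot Y_1-\dot Y_0$. The researcher observes years $-K,\dots,1$, where $K\ge1$. We fix the level of the outcome by taking $Y_{-K}$ to be normal and independent of the shocks.

Units know $\omega=(y_t(0))_{t\le0}$ and have no foresight. They select into treatment when they expect a relative decline: $G=1\{E[D\mid\omega]<0\}$.

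**Proposition 5.1.** *In this model, the following statements hold.*

*(i) The demeaned annual outcome is a Gaussian random walk.*

*(ii) $(G,D)$ is independent of $(Y_{-K},\dots,Y_0)$.*

*(iii) With $v=\sqrt{(2m^2+1)/3}$,*

$$
\mathrm{DiD}-\mathrm{ATT}=-2\sqrt{\frac{1-v/m}{\pi}}\;\operatorname{sd}(D).
$$

*(iv) Trends between the first two subperiods of the base year are not parallel.*

*Proof.* See Appendix A.5. ∎

With monthly information, the bias is about $-0.48\operatorname{sd}(D)$. Yet all annual pre-trends are parallel, and matching on annual pre-treatment outcomes leaves the bias unchanged. The benchmarks in Section 4.3 of GSW also indicate no bias. Both of their persistence benchmarks equal one, and both the pre-treatment difference and the pre-treatment selection term are zero. The random walk in part (i) holds with respect to the researcher's annual data, but not with respect to the units' information. Two subperiods of base-year data reveal the problem.

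## 6 Implications for empirical practice

As in GSW, our results concern parallel trends for all mechanisms based on an information set. A particular mechanism can still satisfy parallel trends when our conditions fail. With this qualification, the results have four implications.

**The martingale condition should be assessed at the frequency of the units' information.** If subannual changes are covariance stationary and units know them through the base year, the condition has no nondegenerate solution for annual averages. Under mean reversion, it also fails by a margin that Table 1 quantifies. Evidence of a random walk in annual data does not address this problem.

**Within-year pre-trends can refute a justification of DiD.** Under the assumptions of Corollary 3.1, a nonzero pre-trend within the base year shows that parallel trends cannot hold for all mechanisms based on the units' information. A zero pre-trend under the realized mechanism does not establish the converse.

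**Using more pre-treatment years does not repair the condition.** Corollary 3.2 covers earlier base years, longer windows, and reweighted pre-treatment years in the estimation of first-year effects.

**The measurement and timing of the baseline matter.** Nondegenerate solutions exist when the baseline is the last subperiod before treatment. They also exist when units decide before the base year unfolds, provided there is no anticipation. Researchers who allow for selection on past shocks should look for a point-in-time baseline or document an early decision date.

## Appendix A: Proofs of the results in the main text

### A.1 Auxiliary lemmas

**Lemma A.1.** *Let $\gamma$ be a bounded sequence such that $n^{-1}\sum_{t=1}^n\zeta^{-t}\gamma(t)\to0$ for all $\zeta\in\mathcal Z$. If $Q(F)\gamma(t)=0$ for all $t\ge t_0$, then $A(F)\gamma(t)=0$ for all $t\ge t_0$.*

*Proof.* Boundedness and the vanishing of these averages are preserved when a polynomial in $F$ is applied to $\gamma$. Let $r$ be a root of $B$, write $Q(z)=(z-r)\tilde Q(z)$, and set $\tilde\gamma=\tilde Q(F)\gamma$. Then $\tilde\gamma(t)=r^{t-t_0}\tilde\gamma(t_0)$ for $t\ge t_0$.

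If $|r|>1$, boundedness forces $\tilde\gamma(t_0)=0$. If $|r|=1$, then $r\in\mathcal Z$, and the vanishing average forces $\tilde\gamma(t_0)=0$. Hence $\tilde Q(F)\gamma(t)=0$ for $t\ge t_0$. Repeat this step for the remaining roots of $B$. ∎

Under Assumption TH, the Wold decomposition is

$$
\Delta_t=\sum_{j\ge0}\theta_je_{t-j}+\delta_t.
$$

Here $\theta_0^2$ is the variance of the one-step linear prediction error, and $\theta_0\ge0$. When $\theta_0>0$, the $e_t$ are the standardized prediction errors. The term $\delta_t$ is uncorrelated with all $e_r$ and lies in the closed span of $(\Delta_r)_{r\le0}$. Let $\psi_j=\theta_0+\dots+\theta_j$ be the response of the outcome level.

**Lemma A.2.** *Under Assumptions TH and MR, if $\theta_0>0$, then $\psi_0\ge\psi_1\ge\dots\ge0$.*

*Proof.* Let $\gamma(t)=\operatorname{Cov}(\Delta_t,\Delta_0)$. We have

$$
0\le n^{-1}\operatorname{Var}\Big(\sum_{t=1}^n\Delta_t\Big)=\gamma(0)+2\sum_{t=1}^{n-1}(1-t/n)\gamma(t).
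$$

Monotone convergence gives $\sum_{t\ne0}|\gamma(t)|\le\gamma(0)$. The covariance matrix $\Sigma$ of $(\Delta_{-n},\dots,\Delta_J)$ therefore has nonpositive off-diagonal entries and nonnegative row sums $r_i$.

We use the classical fact that partialling out a variable preserves both properties. After removing the first variable, the entries are $\Sigma_{ij}-\Sigma_{i1}\Sigma_{1j}/\Sigma_{11}$, which are nonpositive for $i\ne j$. The row sums are $r_i-\Sigma_{i1}r_1/\Sigma_{11}\ge0$. Every pivot is at least $\theta_0^2>0$.

Partial out $\Delta_{-n},\dots,\Delta_{-1}$ in turn. The first row of the remaining matrix contains the covariances of $\Delta_0,\dots,\Delta_J$ with the error in predicting $\Delta_0$ from $n$ lags. As $n\to\infty$, this row converges to $\theta_0(\theta_0,\dots,\theta_J)$. Hence $\theta_j\le0$ for $1\le j\le J$, and $\psi_J\ge0$. Since $J$ is arbitrary, the result follows. ∎

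**Lemma A.3.** *Let $f$ be a function on $\{0,\dots,p-1\}$, where $p\ge2$, and consider its least squares line.*

*(i) If $f$ is convex and nondecreasing with $f(0)=0$, the slope is nonnegative and the intercept is nonpositive.*

*(ii) If $f$ is nonnegative and nonincreasing, the slope is nonpositive and the intercept is nonnegative.*

*Proof.* The signs of the slopes follow from monotonicity. In (ii), the intercept is the mean of $f$ minus $(p-1)/2$ times the slope, so it is nonnegative.

In (i), the residual $r(i)$ is convex and orthogonal to all affine functions. Suppose that $r(0)<0$. By convexity, $\{i:r(i)<0\}=\{0,\dots,i_0\}$ for some $i_0$. Then $\sum_ir(i)(i-i_0-\frac12)>0$, a contradiction. Thus $r(0)\ge0$, and the intercept is at most $f(0)=0$. ∎

### A.2 Proof of Proposition 3.1

**(i)** Here $Q=S_mS_{p+q-m}/m$. All roots lie on the unit circle, so $d=0$.

**(ii)** Let $k=\gcd(p,q)$. Direct calculation gives

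$$
pq(z-1)^2Q(z)=T(z)\equiv pz^{p+q}-(p+q)z^p+q.
$$

If $|z|=1$ and $T(z)=0$, then $|pz^{p+q}+q|=p+q$. This forces $z^{p+q}=1$ and then $z^p=1$. The roots of $T$ on the unit circle are therefore exactly the $k$th roots of unity. Each is a double root, because $T'(z)=p(p+q)z^{p-1}(z^q-1)$. In particular, $\mathcal Z$ is empty when $k=1$.

For $\epsilon>0$, let $T_\epsilon(z)=T(z)-\epsilon z^p$. On the unit circle, $|(p+q+\epsilon)z^p|>|pz^{p+q}+q|$. By Rouché's theorem, $T_\epsilon$ has exactly $p$ roots in the open unit disc.

By the weighted arithmetic–geometric mean inequality, $T(r)>0$ for real $r>0$ with $r\ne1$. Moreover, $T_\epsilon(1)<0$. For small $\epsilon$, the double root at one thus splits into a real root below one and a real root above one. Since $T_\epsilon(\zeta z)=T_\epsilon(z)$ whenever $\zeta^k=1$, each of the $k$ double roots contributes exactly one root of $T_\epsilon$ to the open disc. The other roots of $T$ remain on their side of the circle. Hence $d+k=p$ and $\tau=2-k$.

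**(iii)** The weights are constant within years and sum to zero. Therefore $\sum_tc_tz^{t+p-1}=S_m(z)(z^m-1)H(z^m)$ for some polynomial $H$, and $S_m^2$ divides $Q$. Since $Q$ has degree $p+m-2$, we obtain $d\le p+m-2-2(m-1)=p-m$. Thus $\tau\le2-m$. ∎

### A.3 Proof of Theorem 4.1

By Assumption IF, $W$ is a function of $\omega$. It is then also the projection of $E[D\mid\omega]$ on the span of past changes, which gives the first inequality. If $\theta_0=0$, then $W=D$ and the second inequality is immediate. Assume from now on that $\theta_0>0$.

**Step 1: The coefficients of $D$.** Let $\Psi(n)=\psi_0+\dots+\psi_{n-1}$ for $n\ge1$, and let $\Psi(n)=0$ for $n\le0$. With $\psi_j=0$ for $j<0$, the coefficient of $D$ on $e_{1-n}$ is

$$
\chi(n)=\sum_tc_t\psi_{t+n-1}=\frac{\Psi(n+q)-\Psi(n)}{q}-\frac{\Psi(n)-\Psi(n-p)}{p}.
$$

The residual $D-W$ consists of the terms in $e_1,\dots,e_q$. Hence

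$$
\operatorname{Var}(D-W)=\frac1{q^2}\sum_{i=1}^q\Psi(i)^2,\qquad \operatorname{Var}(W)\ge\sum_{n=1}^p\chi(n)^2.\tag{3}
$$

**Step 2: A tangent line.** Set $b=\psi_p$, $a=\Psi(p)-bp$, and $h(n)=a+bn-\Psi(n)$ for $n\ge0$. We have $h(p)=0$ and $h(n+1)-h(n)=\psi_p-\psi_n$. By Lemma A.2, $h$ is convex, nonincreasing up to $p$, nondecreasing after $p$, and nonnegative. Also, $b\ge0$ and $a=h(0)\ge0$.

For $i=0,\dots,p-1$, substitution gives

$$
p\,\chi(p-i)=bi-a+f_1(i)-f_2(i),
$$

where

$$
f_1(i)=\Big(1+\frac pq\Big)h(p-i),\qquad f_2(i)=\frac pq\,h(p+q-i).
$$

The function $f_1$ is convex and nondecreasing with $f_1(0)=0$. Because $q\ge p$, the argument $p+q-i$ exceeds $p$, so $f_2$ is nonnegative and nonincreasing.

**Step 3: The bound.** By Lemma A.3, the least squares line of $i\mapsto p\,\chi(p-i)$ is $b'i-a'$ with $a'\ge a$ and $b'\ge b$. Projection does not increase the sum of squares, so (3) implies

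$$
\operatorname{Var}(W)\ge V_0(a',b').
$$

Since $0\le\Psi(i)\le a+bi\le a'+b'i$, (3) also implies

$$
\operatorname{Var}(D-W)\le V_1(a',b').
$$

Moreover, $(a',b')\ne0$ because $\Psi(1)=\theta_0>0$. Since $\operatorname{Var}(D)=\operatorname{Var}(W)+\operatorname{Var}(D-W)$, we conclude that $\operatorname{Var}(W)/\operatorname{Var}(D)\ge\kappa(p,q)$.

**Step 4: Sharpness.** Replacing $(a,b)$ by $(|a|,|b|)$ weakly lowers $V_0$ and weakly raises $V_1$. The minimum defining $\kappa$ is therefore attained at some $a,b\ge0$. Let

$$
\Delta_t=(a+b)e_t-ae_{t-1}
$$

with i.i.d. standard normal $e_t$. This process has the law of the changes in a random walk with innovation variance $b^2$ plus white noise with variance $a(a+b)$. It satisfies Assumption MR.

The polynomial $(a+b)-az$ has no root in the open unit disc, so this is the Wold representation. Here $\Psi(n)=a+bn$ for $n\ge1$. Thus $p\,\chi(p-i)=bi-a$ for $0\le i<p$, and $\chi(n)=0$ for $n>p$. It follows that

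$$
\operatorname{Var}(W)=V_0(a,b),\qquad\operatorname{Var}(D-W)=V_1(a,b).\tag{4}
$$

By normality, $E[D\mid\omega]=W$ when $\omega=(\Delta_t)_{t\le0}$. Note that (4) holds for any nonzero pair $a,b\ge0$.

**Step 5: The closed form.** Let $p=q=m$, and let $M_0$ and $M_1$ be the matrices of $m^2V_0$ and $m^2V_1$. Evaluating the sums gives

$$
\det(M_0-\lambda M_1)=\frac{m^2(m^2-1)}{12}(1+\lambda^2)-\frac{m^2(7m^2-1)}{6}\lambda.
$$

The minimum of $V_0/V_1$ is the smaller root $\lambda<1$, which satisfies $\lambda+1/\lambda=2(7m^2-1)/(m^2-1)$. Therefore $\kappa=\lambda/(1+\lambda)<1/2$ solves

$$
\kappa(1-\kappa)=\frac1{\lambda+1/\lambda+2}=\frac{m^2-1}{4(4m^2-1)}.
$$

This gives the stated formula. ∎

### A.4 Proof of Corollary 4.1

**(i)** Let $X=E[D\mid\omega]$ have distribution function $H$. Let $\beta$ be the supremum of the absolute bias, which we may assume is finite. Considering the mechanisms $G=1\{X>u\}$ gives

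$$
\operatorname{Cov}(X,1\{X>u\})\le\beta H(u)(1-H(u))\quad\text{for all }u.
$$

Both sides are zero when the mechanism is degenerate. Let $U$ be uniform on $(0,1)$. Integrating over $u$ and using Hoeffding's covariance identity, we obtain

$$
\operatorname{Var}(X)\le\beta\int H(u)(1-H(u))\,du=\beta\operatorname{Cov}\big(H^{-1}(U),2U-1\big)\le\frac{\beta\operatorname{sd}(X)}{\sqrt3}.
$$

The last step is the Cauchy–Schwarz inequality, and it reproduces the classical bound on Gini's mean difference. Hence $\beta\ge\sqrt3\operatorname{sd}(X)$, and Theorem 4.1 completes the proof.

**(ii)** Under normality, $D-W$ is independent of $W$. The bias is therefore $E[W\mid W>0]-E[W\mid W\le0]=\sqrt{8/\pi}\operatorname{sd}(W)$. Apply Theorem 4.1. ∎

### A.5 Proof of Proposition 5.1

**(i)** The shocks $\varepsilon_t$ contribute $\sigma^2(2m^2+1)/(3m)$ to the variance of an annual change and $\sigma^2(m^2-1)/(6m)$ to its first autocovariance (Working, 1960). The shocks $u_t$ contribute $\sigma^2(m^2-1)/(3m)$ and $-\sigma^2(m^2-1)/(6m)$. Neither contributes at longer lags. Demeaned annual changes are thus i.i.d. normal with variance $m\sigma^2$, and they are independent of $Y_{-K}$.

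**(ii)** Normality and the independence of $Y_{-K}$ from the shocks give $E[D\mid\omega]=W$. For $-K\le k\le0$, $Y_k$ is a function of $\omega$, so $\operatorname{Cov}(W,Y_k)=\operatorname{Cov}(D,Y_k)=0$. By joint normality, $(W,D)$ is independent of $(Y_{-K},\dots,Y_0)$.

**(iii)** The process has the form in Step 4 of Appendix A.3, with $b=\sigma$ and $a=\sigma(v-1)/2$. By (4),

$$
\operatorname{Var}(W)=\frac{\sigma^2}{m}\left(\frac{(m-v)^2}{4}+\frac{m^2-1}{12}\right)=\frac{\sigma^2(m-v)}2.
$$

The bias equals $-\sqrt{8/\pi}\operatorname{sd}(W)$, and $\operatorname{Var}(D)=m\sigma^2$. The formula follows.

**(iv)** Since $c_{2-m}=c_{1-m}$, the shocks $u_t$ do not contribute to $\operatorname{Cov}(D,\Delta_{2-m})$. Hence

$$
\operatorname{Cov}(W,\Delta_{2-m})=\operatorname{Cov}(D,\Delta_{2-m})=\sigma^2/m>0.
$$

By joint normality, $E[\Delta_{2-m}\mid G=1]<E[\Delta_{2-m}\mid G=0]$. ∎
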